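# DNF formulas over ordered alphabets are hard to test with relative error

Claude

*Autonomous unpublished manuscript*

## Abstract

Chen, Pires, Pitassi and Servedio showed that $s$-term DNF formulas over $\{0,1\}^n$ can be tested with relative error using $\mathrm{poly}(s,1/\varepsilon)$ queries. We ask what happens when the variables take values in an ordered set $[M]$, so that a term is an axis-parallel box. We show that, for constant $\varepsilon$, the relative-error query complexity of testing a *single* term is
$$\Theta\Big(\min\Big\{\sqrt M,\ (n/\log n)^{1/4}\Big\}\Big).$$
The lower bound holds for adaptive two-sided testers, and it extends to $s$-term DNFs with a loss of only $O(\log 2s)$. The upper bound is achieved by a non-adaptive one-sided tester.

In the standard model we test the same class of boxes with $\mathrm{poly}(1/\varepsilon)$ queries, for all $n$ and $M$. Boxes therefore separate the two models by a factor polynomial in the dimension. The largest such gap we know of in the literature for a natural class is logarithmic.

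## 1 Introduction

A property tester [BLR93, GGR98] inspects a function at a few points and decides whether it belongs to a class or is far from all of its members. In the *standard* model, distance is the fraction of the domain on which two functions differ. Every sparse function is then close to the constant $0$, so the model says nothing about it.

The *relative-error* model of [CDH+25] removes this degeneracy. It uses the distance
$$\mathsf{reldist}(f,g):=\frac{|f^{-1}(1)\,\triangle\, g^{-1}(1)|}{|f^{-1}(1)|},$$
and it gives the tester uniform satisfying assignments of $f$ in addition to membership queries. Chen, Pires, Pitassi and Servedio [CPPS26] proved that $s$-term DNFs over $\{0,1\}^n$ are testable in this model with $\mathrm{poly}(s,1/\varepsilon)$ queries, however wide their terms are.

Rules that describe rare events often compare numerical attributes with thresholds. The corresponding DNFs are defined over $[M]^n$ and have literals of the form $a\le x_i\le b$. A *term* is then an axis-parallel box, and an *$s$-term DNF* is a union of at most $s$ boxes. This is a standard generalization in learning theory (see [AS08]), and $M=2$ recovers ordinary DNFs. Relative error suits it well, since a box that constrains many attributes usually has tiny volume. We ask:

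> *Are DNFs over an ordered alphabet testable with relative error using a number of queries that depends only on $s$ and $\varepsilon$?*

### 1.1 Our Main Results: Relative-Error Testing over Ordered Alphabets

The answer is no, already for $s=1$. Throughout the paper $n,M\ge2$, $\log$ is to base $2$, and
$$Q:=\min\Big\{\sqrt M,\ (n/\log n)^{1/4}\Big\}.$$

**Theorem 1 (Lower bound for $s$-term DNFs).** *There is an absolute constant $c>0$ such that the following holds for every $s\geq 1$. Suppose that an algorithm accepts every box in $[M]^n$ with probability at least $2/3$, and rejects with probability at least $2/3$ every function at relative distance more than $1/2$ from all $s$-term DNFs. Then its query complexity is at least $\lfloor cQ/\log(2s)\rfloor$.*

The algorithm may be adaptive. The theorem applies in particular to every tester for $s$-term DNFs. When $M\ge\sqrt n$, it also shows that polynomially many queries are needed to distinguish one term from $2^{n^{1/5}}$ terms.

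For a single term the bound is tight, including the logarithm.

**Theorem 2 (A matching tester).** *For $0<\varepsilon\le1/2$, boxes in $[M]^n$ have a non-adaptive, one-sided $\varepsilon$-relative-error tester with query complexity $O(Q/\varepsilon)$.*

The difficulty is specific to relative error.

**Theorem 3 (The standard model).** *For $0<\varepsilon\le1/2$, boxes in $[M]^n$ have a non-adaptive, one-sided $\varepsilon$-tester in the standard model that makes $\mathrm{poly}(1/\varepsilon)$ queries.*

Thus for $M\ge \sqrt n$ and constant $\varepsilon$, boxes need $O(1)$ queries in one model and $\Theta((n/\log n)^{1/4})$ in the other. We do not prove a matching upper bound for $s\ge2$. Whether $\mathrm{poly}(s/\varepsilon)\cdot Q$ queries suffice in general is open.

### 1.2 Background and Related Work

**Standard-Error Testing.** Over $\{0,1\}^n$, conjunctions [PRS02] and $s$-term DNFs [DLM+07, Bsh20] have testers whose complexity does not depend on $n$. Over ordered domains, unions of intervals on the line were studied in [KR00, BBBY12].

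**Relative-Error Testing.** Besides DNFs, dimension-free testers are known for conjunctions and decision lists [CPPS25a] and for juntas and their subclasses [CPPS25b]. For monotonicity [CDH+25] and unateness [CPP+25], the complexities in the two models are polynomially related. An artificial class separates the models exponentially [CDH+25].

The closest result to ours concerns halfspaces. They have constant-query testers in the standard model but need $\tilde\Omega(\log n)$ queries with relative error [CDH+26a]; see [CDH+26b] for upper bounds in Gaussian space. Theorems 1 and 3 raise this gap from logarithmic to polynomial. If $M=\Theta(\sqrt n)$ is a power of two and coordinates are written in binary, they give a gap of $\tilde\Theta(N^{1/4})$ for a class of functions of $N$ bits.

**Relation to convexity testing and product testing.** Rademacher and Vempala [RV04] studied convexity with the same oracles and the same distance. They showed that a particular test, which examines random lines, needs exponentially many trials. Theorem 1 concerns all testers.

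Our algorithms first check that the input is close to a product set. To analyze this check we use the theorem of Harrow and Montanaro [HM13] on testing quantum product states. See [DG19] for a related classical test for direct sums. The plan of checking a coarse structure first and the order afterwards follows the conjunction testers of [PRS02, CPPS25a].

## 2 Technical Overview

This section gives intuition only.

### 2.1 High-level ideas

The tester of [CPPS26] relies on the subcube $\mathsf{Cube}(a,b)$ spanned by two samples. If $a$ and $b$ are uniform in a Boolean term, then a random point of $\mathsf{Cube}(a,b)$ is again uniform in that term.

Over $[M]^n$ this operation has two analogues. One copies each coordinate from $a$ or from $b$. It preserves the uniform distribution, but it ignores the order. The other chooses each coordinate between $a_i$ and $b_i$. It sees the order, but it produces points that are very unlike uniform points of the box, and a function can be altered on all such points at negligible cost. The value of $Q$ comes from the question of how much of the order a typical-looking query can see.

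### 2.2 Hiding a gap

Take a box $\prod_i\{1,\dots,b_i\}$ with unknown sides $b_i=\Theta(m)$. In about $m$ secret coordinates, delete the second largest value $b_i-1$. The resulting set is far from every box.

To notice this, a tester must try the value $b_i-1$ in coordinates where no sample has shown that value. Stepping down by one from the largest sampled value sometimes achieves this. However, it creates a surplus of coordinates equal to $b_i-1$ over coordinates equal to $b_i$. We make every point of the box with an unusually large surplus a satisfying assignment. This resembles the truncation to the middle layers used in monotonicity lower bounds such as [BB16], although here the typical region is hidden from the tester.

We choose the distribution of $b_i$ so that, given $q$ samples, it is exactly uniform on its possible values. As a result the tester cannot cancel the surplus. A useful query can then try only about $qn/m^2+\sqrt{(n/m)\log q}$ new coordinates, and each is secret with probability about $m/n$. So $q$ queries succeed with probability about
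$$\frac{q^2}{m}+q\sqrt{\frac{m\log q}{n}}. \tag{1}$$
Taking $m\approx q^2$ gives Theorem 1.

### 2.3 Finding a gap

After checking that the input is close to a product set, our tester runs one subroutine for each term of (1).

**Hull-Test** draws $k$ samples and generates $k$ queries from their coordinatewise minima and maxima. For a box these queries are exactly uniform. For any product set they are at least as spread out as its uniform distribution, so the input cannot be cheaply altered to accept them.

**Segment-Test** finds smaller gaps. It moves a random $\rho$-fraction of the coordinates of one sample a short distance toward another sample. Its chance of entering a gap is linear in $\rho$, while its distortion of the distribution is quadratic in $\rho$.

## 3 Preliminaries

### 3.1 Relative-error testing

We identify a function with its set $F\subseteq[M]^n$ of satisfying assignments. The oracle $\mathrm{MQ}(F)$ decides membership, and $\mathrm{SAMP}(F)$ returns a uniform element of $F\neq\emptyset$. The *query complexity* is the total number of calls to both.

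We say that $F$ is *$\varepsilon$-far* from a class if $|F\triangle G|\ge\varepsilon|F|$ for all $G$ in the class. A tester must accept members of the class and reject $\varepsilon$-far sets, each with probability at least $2/3$. It is *one-sided* if it always accepts members. It is *non-adaptive* if its queries depend only on its samples and its coins. In the standard model there is no $\mathrm{SAMP}$ oracle, and $\varepsilon|F|$ is replaced by $\varepsilon M^n$.

### 3.2 Boxes, product sets, and cells

A *product set* is a set $T=T_1\times\dots\times T_n$. It is a *box* if each $T_i$ is an interval, possibly empty. We write $x\sim A$ for a uniform element of $A$. A *crossover* of $x$ and $y$ is the point $x_S\circ y_{\overline S}$, where $S\subseteq[n]$ is uniformly random.

From Section 5 on, we replace each $v\in[M]$ by the real *cell* $(v-1,v]$. Subsets of $[M]^n$ become unions of unit cubes, and cardinality becomes Lebesgue measure. One call to an original oracle simulates one call to its continuous version.

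## 4 The lower bound: Proof of Theorem 1

### 4.1 Parameters and distributions

Let $C$ be a large absolute constant, and let $c$ be sufficiently small in terms of $C$. Put $q:=\lfloor cQ/\log(2s)\rfloor$. We may assume $q\ge1$. Define
$$K:=16\ln(4s),\quad m:=\lceil CKq^2\rceil,\quad p:=\frac{Km}{n},\quad \Lambda:=2K+\ln(200q),\quad \sigma^2:=\frac{2n}{m}.$$
Since $\Lambda=O(K\log n)$, the choice of $q$ gives
$$2m\le M\qquad\text{and}\qquad n\ge C^2K^3q^4\Lambda. \tag{2}$$
In particular $p\le1$ and $\Lambda\le\sigma^2$.

**The yes distribution.** Draw $b_1,\dots,b_n\in\{m,\dots,2m\}$ independently, with $\Pr[b_i=v]$ proportional to $v^q$. The input is the box $B:=\prod_i\{1,\dots,b_i\}$.

**The no distribution.** Draw $b$ in the same way. Put each $i$ with $b_i\ge m+2$ into a set $W$ independently with probability $p$, and let
$$T:=\{z\in B:\ z_i\ne b_i-1\text{ for all }i\in W\}.$$
For $z\in B$ define
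$$N_1(z):=|\{i:z_i=b_i-1\}|,\qquad N_0(z):=|\{i:z_i=b_i<2m\}|.$$
Call $z\in B$ *typical* if
$$N_0(z)+N_1(z)\le3\sigma^2\qquad\text{and}\qquad N_1(z)-N_0(z)\le\Delta:=\frac{100qn}{m^2}+2\sigma\sqrt\Lambda .$$
The input is
$$F:=T\cup\{z\in B: z\text{ is not typical}\}.$$

### 4.2 The no case is far from $s$-term DNFs

**Lemma 4.** *With probability at least $0.98$, we have $|F\setminus T|\le|T|/(100q)$, and $F$ has relative distance more than $1/2$ from every union of $s$ boxes.*

*Proof.* We have $\Pr[b_i=2m]\le (2m)^q/\int_m^{2m}t^q\,dt\le2q/m$. By Markov's inequality, with probability at least $0.99$ at most $200qn/m$ coordinates have $b_i=2m$.

Over the choice of both $b$ and $W$, each $i$ lies in $W$ independently with probability between $p/2$ and $p$. By a Chernoff bound, $Km/4\le|W|\le2Km$ with probability at least $0.99$. Fix $b$ and $W$ for which both events hold.

For $z\sim B$, write $N_1-N_0=\sum_i\xi_i$ and $N_0+N_1=\sum_i|\xi_i|$, where the $\xi_i\in\{-1,0,1\}$ are independent. We have $\sum_i\mathbf E[\xi_i^2]\le\sigma^2$. Also $\mathbf E[\xi_i]$ is $1/(2m)$ if $b_i=2m$ and is $0$ otherwise, so $\sum_i\mathbf E[\xi_i]\le100qn/m^2$.

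By Bernstein's inequality and $\Lambda\le\sigma^2$, each of the two sums exceeds its mean by more than $2\sigma\sqrt\Lambda$ with probability at most $e^{-\Lambda}$. Hence at most $2e^{-\Lambda}|B|$ points are not typical. Moreover
$$\frac{|T|}{|B|}=\prod_{i\in W}\Big(1-\frac1{b_i}\Big)\ge e^{-|W|/m}\ge e^{-2K}.$$
So $|F\setminus T|/|T|\le2e^{2K-\Lambda}=1/(100q)$.

Now let $R$ be a nonempty box. For $i\in W$ the set $T_i$ is not an interval, so $R_i\neq T_i$. Since also $|R_i\cap T_i|\le 2m-1$,
$$\frac{|R_i\cap T_i|^2}{|R_i||T_i|}\le\frac{|R_i\cap T_i|}{|R_i\cap T_i|+1}\le1-\frac1{2m}.$$
For $i\notin W$ the left side is at most $1$. Multiplying over $i$ gives
$$|R\cap T|\le e^{-K/16}\sqrt{|R||T|}=\frac{\sqrt{|R||T|}}{4s}.$$

Suppose that a union $G$ of $s$ boxes has $|F\triangle G|\le|F|/2$. Then each of its boxes has size at most $1.5|F|$, so $|F\cap G|\le(0.01+\sqrt{1.5}/4)|F|<|F|/2$. This is a contradiction. ∎

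### 4.3 What the samples reveal

Let $X=(x^1,\dots,x^q)$ be a tuple of samples. Call a coordinate $i$ *suspect* if $b_i\ge m+2$ and none of $x^1_i,\dots,x^q_i$ equals $b_i-1$.

**Lemma 5.** *The distributions of $(b,X)$ when $X\sim B^q$ and when $X\sim T^q$ have total variation distance at most $0.01$. When $X\sim T^q$, the probability $\Pr[i\in W\mid b,X]$ is at most $2p$ if $i$ is suspect and is $0$ otherwise.*

*Proof.* Fix $b$. The coordinates are independent in both experiments, and those with $b_i<m+2$ have the same distribution in both. For any other $i$, put
$$r:=\Big(\frac{b_i}{b_i-1}\Big)^q\le1+\frac{2q}m\le2.$$
The likelihood ratio of the $i$th column of $X$ is $1-p+pr\cdot\mathbf 1[i\text{ is suspect}]$. The second claim follows from Bayes' rule, since $pr/(1-p+pr)\le2p$.

When $X\sim B^q$, coordinate $i$ is suspect with probability $1/r$. So the likelihood ratio has variance $p^2(r-1)\le 2p^2q/m$. The $\chi^2$-divergence between the two distributions of $X$ is therefore at most $\exp(2np^2q/m)-1$. By (2), $np^2q/m=K^2mq/n\le2/C$, and the first claim follows. ∎

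### 4.4 What the queries reveal

Fix a deterministic algorithm that receives $X$ and then makes $q$ adaptive membership queries. Run it with the oracle $\mathrm{MQ}(B)$. Let $D=D(b,X)$ be the set of suspect coordinates $i$ such that $z_i=b_i-1$ for some typical $z\in B$ that the algorithm queries.

**Lemma 6.** *In the yes case, where $X\sim B^q$, we have $\mathbf E[|D|]\le2q+q(\Delta+q+2\sigma)$.*

*Proof.* Initialize $\ell_i:=\max\{m,x_i^1,\dots,x_i^q\}$. The prior weight $v^q$ cancels the likelihood $v^{-q}$. So, given $X$, the $b_i$ are independent and $b_i$ is uniform on $\{\ell_i,\dots,2m\}$.

We implement $\mathrm{MQ}(B)$ in a way that preserves this description. Initially every coordinate is *unresolved*. On a query $z$, repeat the following for the first $i$ with $z_i>\ell_i$, for as long as there is one.

- If $i$ is resolved, stop and answer $0$.
- Otherwise *probe* $i$, that is, reveal whether $b_i=\ell_i$. If so, mark $i$ resolved, stop and answer $0$. If not, increase $\ell_i$ by one.

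If no such $i$ remains, answer $1$.

The answers are correct, and each query resolves at most one coordinate. Given $X$ and the outcomes of all probes so far, the unresolved $b_i$ remain independent and uniform on $\{\ell_i,\dots,2m\}$.

Call a probe a *near miss* if $b_i=\ell_i+2$ when it is made. Given the past, a probe is no more likely to be a near miss than to resolve its coordinate. Hence the expected number of near misses is at most $q$.

Consider the moment at which a query $z$ is answered $1$, so that $z_i\le\ell_i\le b_i$ for all $i$. Define
$$U(z):=|\{i\text{ unresolved}:\ z_i+1=\ell_i=b_i\}|.$$
Let $i$ be suspect with $z_i=b_i-1$. If $i$ is neither resolved nor counted by $U(z)$, then $\ell_i=b_i-1$. Because $i$ is suspect, this is not the initial value of $\ell_i$, so a near miss has occurred at $i$. Summing over the $q$ queries,
$$\mathbf E[|D|]\le2q+\sum_{z}\mathbf E\big[U(z)\cdot\mathbf 1[z\in B\text{ is typical}]\big]. \tag{3}$$

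To bound one term of the sum, condition on everything revealed up to the moment at which $z$ is answered $1$. Let $I$ be the set of unresolved $i$ with $z_i=\ell_i<2m$. For $e\in\{0,1\}$, let $S_e$ be the number of $i\in I$ with $b_i=\ell_i+e$. Then
$$N_1(z)\ge U(z)+S_1\qquad\text{and}\qquad S_0\le N_0(z)\le S_0+q.$$
If $z$ is typical, it follows that $S_0+S_1\le3\sigma^2$ and
$$U(z)\le\Delta+q+S_0-S_1.$$

For $i\in I$, the values $\ell_i$ and $\ell_i+1$ of $b_i$ are equally likely. So, given $S_0+S_1$, the difference $S_0-S_1$ is a sum of $S_0+S_1$ independent fair signs. Therefore
$$\mathbf E\big[|S_0-S_1|\cdot\mathbf 1[S_0+S_1\le3\sigma^2]\big]\le2\sigma.$$
Each term of the sum in (3) is thus at most $\Delta+q+2\sigma$. ∎

### 4.5 Putting it all together

Suppose that an algorithm as in Theorem 1 makes at most $q$ oracle calls. We may assume that it draws $q$ samples first and then makes $q$ queries. By Lemma 4, its acceptance probabilities under the yes and no distributions differ by at least $1/3-0.02$. Fix its coins so that this remains true, and consider four experiments.

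| Experiment | Samples | Oracle |
|---|---|---|
| 1 (yes case) | $X\sim B^q$ | $\mathrm{MQ}(B)$ |
| 2 | $X\sim T^q$ | $\mathrm{MQ}(B)$ |
| 3 | $X\sim T^q$ | $\mathrm{MQ}(F)$ |
| 4 (no case) | $X\sim F^q$ | $\mathrm{MQ}(F)$ |

The acceptance probabilities in Experiments 1 and 2 differ by at most $0.01$, by Lemma 5. Those in Experiments 3 and 4 differ by at most $0.02+q/(100q)=0.03$, by Lemma 4.

Every $z\in B\setminus F$ is typical and has $z_i=b_i-1$ for some $i\in W$. When $X\sim T^q$, every $i\in W$ is suspect. So Experiments 2 and 3 run identically unless $D\cap W\ne\emptyset$. By Lemma 5, this event has probability at most
$$\mathbf E_2\big[\min\{1,2p|D|\}\big]\le0.01+2p\,\mathbf E_1[|D|],$$
where the subscript names the experiment. By Lemma 6 and (2),
$$2p\,\mathbf E_1[|D|]=O\Big(\frac{Kq^2}{m}+Kq\sqrt{\frac{m\Lambda}{n}}+\frac{Kq^2m}{n}\Big)=O(C^{-1/2})\le0.01.$$
So the acceptance probabilities in Experiments 1 and 4 differ by at most $0.06$, a contradiction. This proves Theorem 1. ∎

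## 5 Product sets and their gaps

This section contains the structural facts used by both of our testers.

### 5.1 The crossover test

For nonempty $F$, let $\mathsf{def}(F)$ be the probability that a crossover of independent $x,y\sim F$ is not in $F$. We use the following result, which we state for real vectors.

**Theorem 7 ([HM13, Theorem 1 and Lemma 2]).** *Let $\psi:[M]^n\to\mathbb R$ have $\|\psi\|_2=1$. Let $1-\delta$ be the maximum of $|\langle\psi,\phi_1\otimes\dots\otimes\phi_n\rangle|^2$ over unit vectors $\phi_i\in\mathbb C^M$. Then, for a uniformly random $S\subseteq[n]$,*
$$\mathbf E_S\sum_{x,y}\psi(x)\psi(y)\psi(x_S\circ y_{\overline S})\psi(y_S\circ x_{\overline S})\le1-\frac{11}{512}\delta .$$

We need to round the product vector to a product set while losing only a constant factor. We do this with the characteristic-function argument familiar from proofs of the three-series theorem.

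**Lemma 8.** *There is an absolute constant $C_0$ such that for every nonempty $F\subseteq[M]^n$, some product set $T\subseteq[M]^n$ satisfies $|F\triangle T|\le C_0\,\mathsf{def}(F)\,|F|$.*

*Proof.* Write $\omega:=\mathsf{def}(F)$. We may assume that $\omega$ is below a small constant, since otherwise $T=\emptyset$ works.

Let $\psi:=\mathbf 1_F/\sqrt{|F|}$. The left side in Theorem 7 is the probability that both crossovers lie in $F$, which is at least $1-2\omega$. So $\delta=O(\omega)$. Replacing each $\phi_i$ by its entrywise absolute value, we obtain a nonnegative unit vector $\phi=\bigotimes_i\phi_i$ with $\|\psi-\phi\|^2=O(\omega)$.

Draw $x$ from the product distribution $\phi^2$. Put $Z_i:=\ln\phi_i(x_i)$ and $Z:=\sum_iZ_i+\frac12\ln|F|$. The quantity $(1-\psi(x)/\phi(x))^2$ equals $(1-e^{-Z})^2$ if $x\in F$ and equals $1$ otherwise. In both cases it is at least $\min\{1,Z^2\}/3$. Its expectation is at most $\|\psi-\phi\|^2$, so
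$$\mathbf E[\min\{1,Z^2\}]=O(\omega).$$

For $t\in[0,1]$ this gives $\mathbf E[\cos tZ]\ge1-O(\omega)$. Let $\chi_i$ be the characteristic function of $Z_i$, and let $Z_i'$ be an independent copy of $Z_i$. Then $\prod_i|\chi_i(t)|\ge1-O(\omega)$, and hence
$$\sum_i\mathbf E[1-\cos t(Z_i-Z_i')]=\sum_i\big(1-|\chi_i(t)|^2\big)\le-\ln\prod_i|\chi_i(t)|^2=O(\omega).$$
Integrate over $t$, using $\int_0^1(1-\cos tu)\,dt\ge\min\{1,u^2\}/7$, and fix the best value $c_i$ of each $Z_i'$. We find that the numbers $\delta_i:=\mathbf E[\min\{1,(Z_i-c_i)^2\}]$ sum to $O(\omega)$.

Let $T_i:=\{v:e^{c_i-1}\le\phi_i(v)\le e^{c_i+1}\}$. Since $(1-e^{-u})^2\le3u^2$ for $|u|\le1$, we have $\|\phi_i-e^{c_i}\mathbf 1_{T_i}\|^2\le3\delta_i$. Thus $T_i\ne\emptyset$, and $\tau_i:=\mathbf 1_{T_i}/\sqrt{|T_i|}$ satisfies $\langle\phi_i,\tau_i\rangle^2\ge1-3\delta_i$.

For $\tau:=\bigotimes_i\tau_i$ it follows that $\|\phi-\tau\|^2=O(\omega)$. With $T:=\prod_iT_i$, the triangle inequality gives
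$$\frac{|F\setminus T|}{|F|}+\frac{|T\setminus F|}{|T|}\le\|\psi-\tau\|^2=O(\omega).$$
In particular $|T|\le2|F|$, and the lemma follows. ∎

### 5.2 Gaps

For a nonempty product set $T$, define
$$d_i:=\min_{I}\frac{|T_i\triangle I|}{|T_i|},$$
where $I$ ranges over real intervals, including the empty one. The objective is linear in each endpoint within a cell, so the minimum is attained by a union of cells. Hence $d_i=0$ or $1/M\le d_i\le1$.

**Lemma 9.** *Let $\varepsilon\le1/2$. If $F$ is $\varepsilon$-far from boxes and $|F\triangle T|\le\varepsilon|F|/4$, then $\sum_id_i\ge\varepsilon/4$.*

*Proof.* Let $R=\prod_iI_i$ be the box formed by the optimal intervals. Put $u_i:=|I_i\setminus T_i|/|T_i|$ and $v_i:=|T_i\setminus I_i|/|T_i|$. Then
$$\frac{|T\triangle R|}{|T|}\le\prod_i(1+u_i)-1+\sum_iv_i\le e^{\sum_id_i}-1.$$
If $\sum_id_i<\varepsilon/4$, this is less than $\varepsilon/2$. Since $|T|\le\frac98|F|$, we would get $|F\triangle R|<\varepsilon|F|$. ∎

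**Lemma 10.** *Suppose $d_i>0$. Choose $\alpha<\beta$ so that $T_i$ has a $d_i/4$ fraction of its measure to the left of $\alpha$ and a $d_i/4$ fraction to the right of $\beta$. Then $|[\alpha,\beta]\setminus T_i|\ge d_i|T_i|/2$.*

*Proof.* We have $|T_i\triangle[\alpha,\beta]|\ge d_i|T_i|$ and $|T_i\setminus[\alpha,\beta]|=d_i|T_i|/2$. ∎

Let $\mu$ be a median of $T_i$. At least half of $[\alpha,\beta]\setminus T_i$ lies on one side of $\mu$. The subroutines in the next section commute with scalings and reflections of each coordinate. In analyzing them we may therefore assume that $T$ is in *normal position*: every $|T_i|$ equals $1$, and whenever $d_i>0$,
$$|T_i\cap(-\infty,\alpha]|=d_i/4\qquad\text{and}\qquad|[\alpha,\mu]\setminus T_i|\ge d_i/4. \tag{4}$$

## 6 Main algorithm and its analysis

We now present **Test-Box**. We state the guarantees of its two subroutines and deduce Theorem 2 from them. The guarantees are proved in Sections 7 and 8.

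In both statements, $T$ is a product set with $\eta:=|F\triangle T|/|F|\le1/2$, and the $d_i$ are as in Section 5.2. Note that $|F\setminus T|\le2\eta|T|$, and that the uniform distributions on $F$ and $T$ have total variation distance at most $\eta$.

### 6.1 The procedure Hull-Test

> **Algorithm 1: Hull-Test$(k)$**
>
> **Input:** $\mathrm{MQ}(F)$, $\mathrm{SAMP}(F)$ and an integer $k\ge4$.
>
> 1. Draw $k$ samples. Let $\mathsf{lo}_i$ and $\mathsf{hi}_i$ be their minimum and maximum in coordinate $i$.
> 2. Generate $k$ points $z$, choosing every coordinate of every point independently. Set $z_i=\mathsf{lo}_i$ with probability $1/k$, set $z_i=\mathsf{hi}_i$ with probability $1/k$, and otherwise draw $z_i\sim[\mathsf{lo}_i,\mathsf{hi}_i]$.
> 3. Query these points, and reject if any of them is not in $F$.

**Lemma 11.** *For an absolute constant $c_0>0$, Hull-Test$(k)$ rejects with probability at least*
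$$1-\exp\Big(-c_0\sum_i\min\{1,kd_i\}^2\Big)-3k\eta .$$

### 6.2 The procedure Segment-Test

> **Algorithm 2: Segment-Test$(\lambda,\rho)$**
>
> **Input:** $\mathrm{MQ}(F)$, $\mathrm{SAMP}(F)$, $0<\lambda\le1/32$ and $0<\rho\le1$.
>
> 1. Draw two samples $x$ and $y$.
> 2. Do the following independently for each $i$. With probability $\rho$, draw $t_i\sim[0,\lambda]$ and set $z_i=x_i+t_i(y_i-x_i)$. Otherwise set $z_i=x_i$.
> 3. Query $z$, and reject if $z\notin F$.

**Lemma 12.** *Let $\Gamma:=\exp(2n\rho^2\lambda)$, and suppose that a number $a$ satisfies*
$$64\eta\Gamma\le a\le\min\Big\{1,\ \frac{\lambda}{512}\cdot|\{i:d_i\ge32\lambda\}|\Big\}.$$
*Then Segment-Test$(\lambda,\rho)$ rejects with probability at least $\rho a/4-2\eta$.*

### 6.3 Proof of Theorem 2 assuming Lemmas 11 and 12

Let $C_1$ be a large absolute constant, and set
$$k:=\lceil4Q/\varepsilon\rceil,\qquad J:=\lceil\log(16n)\rceil,\qquad \lambda_j:=\frac{\varepsilon\,2^{-j}}{64Q^2},\qquad\rho_j:=\min\Big\{1,\frac{2^{j/2}}{Q}\Big\}.$$

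> **Algorithm 3: Test-Box**
>
> **Input:** $\mathrm{MQ}(F)$, $\mathrm{SAMP}(F)$ and $\varepsilon$. **Output:** Accept or reject.
>
> **Phase 1: Product structure.** Repeat $C_1k$ times: query a crossover of two fresh samples, and reject if it is not in $F$.
>
> **Phase 2: Large gaps.** Run Hull-Test$(k)$ independently $C_1$ times.
>
> **Phase 3: Small gaps.** If $Q<\sqrt M$, then for each $j=0,\dots,J$ run Segment-Test$(\lambda_j,\rho_j)$ independently $\lceil C_1(j+1)^2/(\varepsilon\rho_j)\rceil$ times.
>
> Accept if no step has rejected.

**Query complexity.** The algorithm is non-adaptive. Phases 1 and 2 make $O(k)$ calls. Phase 3 runs only when $Q=(n/\log n)^{1/4}$, and the number of calls it makes is
$$O\Big(\frac1\varepsilon\sum_{j\le J}(j+1)^2\big(1+Q2^{-j/2}\big)\Big)=O\Big(\frac{\log^3n+Q}{\varepsilon}\Big)=O(Q/\varepsilon).$$

**The yes case.** Every query lies in the smallest box containing the samples. So a box is always accepted.

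**The no case.** Let $F$ be $\varepsilon$-far from boxes. Let $c_1$ be a small absolute constant, chosen before $C_1$. If $\mathsf{def}(F)\ge c_1/(C_0k)$, then Phase 1 rejects with probability at least $2/3$. Otherwise Lemmas 8 and 9 give a product set $T$ with
$$\eta\le c_1/k\qquad\text{and}\qquad\sum_id_i\ge\varepsilon/4.$$

Suppose first that $\sum_i\min\{1,kd_i\}^2\ge1$. By Lemma 11 each run of Hull-Test rejects with probability $\Omega(1)$, so Phase 2 rejects with probability at least $2/3$.

Otherwise
$$\sum_id_i^2<\frac1{k^2}\le\frac{\varepsilon^2}{16Q^2}. \tag{5}$$
Every nonzero $d_i$ is at least $1/M$, so $\sum_id_i^2\ge\varepsilon/(4M)$. Together with (5) this forces $Q<\sqrt M$, and so Phase 3 is run.

By (5), the coordinates with $d_i>64\lambda_0=\varepsilon/Q^2$ contribute at most $\varepsilon/16$ to $\sum_id_i$. Those with $d_i\le32\lambda_J$ also contribute at most $\varepsilon/16$. The rest are partitioned by the sets $W_j:=\{i:32\lambda_j<d_i\le64\lambda_j\}$ for $0\le j\le J$. Since $\sum_j(j+1)^{-2}<2$, some $j$ satisfies
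$$64\lambda_j|W_j|\ge\sum_{i\in W_j}d_i\ge\frac{\varepsilon}{16(j+1)^2}.$$

We apply Lemma 12 to $(\lambda_j,\rho_j)$ with $a:=2^{-19}\varepsilon/(j+1)^2$. The last display gives the required upper bound on $a$. For the lower bound, $Q^4=n/\log n$ gives
$$\Gamma\le\exp\Big(\frac{\varepsilon\log n}{32}\Big)\le n^{1/8}.$$
We also have $a=\Omega(\varepsilon/\log^2n)$, $\eta\le c_1\varepsilon/Q$ and $Q=\Omega(n^{1/8}\log^2n)$. So $64\eta\Gamma\le a$ when $c_1$ is small enough.

Finally, $\rho_ja=\Omega(\varepsilon/Q)$, because $2^{j/2}=\Omega((j+1)^2)$ and $(J+1)^2=O(Q)$. Hence $2\eta\le\rho_ja/8$ for small $c_1$, and each run at scale $j$ rejects with probability at least $\rho_ja/8$. Phase 3 therefore rejects with probability at least $2/3$. ∎

## 7 The Hull-Test procedure: Proof of Lemma 11

Put $T$ in normal position, and suppose that the $k$ samples are drawn from $T$. This changes the rejection probability by at most $k\eta$, and it makes the $n$ coordinates of the experiment independent.

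For a box, the first claim below is the classical fact that the minimum and maximum are sufficient statistics for a uniform distribution on an interval. For other product sets it survives as an inequality.

**Claim 13.** *Each query has probability density at most $1$ on $\mathbb R^n$.*

*Proof.* It suffices to treat one coordinate $i$. Let $\Phi(u):=|T_i\cap(-\infty,u]|$. Fix $u$ and put $v:=\Phi(u)$. The density of $z_i$ at $u$ is
$$\mathbf 1_{T_i}(u)\big(v^{k-1}+(1-v)^{k-1}\big)+\frac{k-2}{k}\,\mathbf E\left[\frac{\mathbf 1[\mathsf{lo}_i<u<\mathsf{hi}_i]}{\mathsf{hi}_i-\mathsf{lo}_i}\right].$$
The map $\Phi$ is nondecreasing and $1$-Lipschitz, and it sends the samples to independent uniform points of $[0,1]$. So $(\Phi(\mathsf{lo}_i),\Phi(\mathsf{hi}_i))$ has density $k(k-1)(t'-t)^{k-2}$ on $0<t<t'<1$. The second summand is therefore at most
$$(k-1)(k-2)\int_0^v\!\!\int_v^1(t'-t)^{k-3}\,dt'\,dt=1-v^{k-1}-(1-v)^{k-1}.\qquad∎$$

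**Claim 14.** *For each $i$, with probability at least $c_0\min\{1,kd_i\}^2$ some query has $z_i\notin T_i$.*

*Proof.* Assume $d_i>0$. Consider the event that, in coordinate $i$, one of the first $k-1$ samples is at most $\alpha$ and the last is at least $\mu$. By (4), its probability is
$$\tfrac12\big(1-(1-d_i/4)^{k-1}\big)=\Omega(\min\{1,kd_i\}).$$
On this event, $[\mathsf{lo}_i,\mathsf{hi}_i]$ has measure at least $d_i/4$ outside $T_i$ and at most $1$ inside $T_i$. Given the samples, each of the $k$ queries then independently has $z_i\notin T_i$ with probability at least
$$\frac{k-2}{k}\cdot\frac{d_i/4}{1+d_i/4}\ge\frac{d_i}{10}.$$
So at least one of them does with probability $\Omega(\min\{1,kd_i\})$. ∎

By Claim 14 and independence, all queries lie in $T$ with probability at most $\exp(-c_0\sum_i\min\{1,kd_i\}^2)$. By Claim 13, some query lies in $F\setminus T$ with probability at most $2k\eta$. Lemma 11 follows. ∎

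## 8 The Segment-Test procedure: Proof of Lemma 12

Again put $T$ in normal position. For independent $x,y\sim T_i$ and $t\sim[0,\lambda]$, let $g_i$ be the density of $x+t(y-x)$. Let $a_i:=\int_{\mathbb R\setminus T_i}g_i$ be the probability that this step leaves $T_i$.

### 8.1 A short step enters a gap

**Lemma 15.** *If $d_i\ge32\lambda$, then $a_i\ge\lambda/512$.*

*Proof.* Write $A:=T_i$ and $d:=d_i$. With probability $1/4$, the point $y$ lies in the top quarter of $A$ by measure, and then $y\ge\mu+1/4$. Fix such a $y$, and let $e$ be the conditional probability that the step leaves $A$. We show that $e\ge\lambda/128$.

From $x<y$, the step is uniform on the *window* $[x,\,x+\lambda(y-x)]$. For $u<y$, let $P(u)$ be the unique window with right endpoint $u$. Then
$$|P(u)|=\frac{\lambda(y-u)}{1-\lambda},$$
and the left endpoint of $P(u)$ increases with $u$. Let $\theta(u):=|A\cap P(u)|/|P(u)|$, which is continuous for $u<y$.

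The window of $x$ contains $u$ exactly when $x\in P(u)$, and its length is then at most $|P(u)|$. So the step has density at least $\theta(u)$ at $u$, and
$$e\ge\int_{u<y,\ u\notin A}\theta(u)\,du. \tag{6}$$

Let $I:=[\max\{\alpha,y-2\},\ y-1/4]$. Either $I\supseteq[\alpha,\mu]$ or $|I|=7/4$. In both cases $|I\setminus A|\ge d/4$. If $\theta>1/4$ throughout $I$, then (6) gives $e\ge d/16$ and we are done. So fix $u_1\in I$ with $\theta(u_1)\le1/4$.

*Case 1: $\theta(u)\le1/2$ for all $u\le u_1$.* We have $u_1\ge\alpha$ and $|P(u_1)|\le4\lambda\le d/8$. So $A$ has measure at least $d/8$ to the left of $P(u_1)$. The window of each such point $x$ is $P(u)$ for some $u\le u_1$, and at least half of it lies outside $A$. Hence $e\ge d/16$.

*Case 2: $\theta(u')>1/2$ for some $u'<u_1$.* Let $u''\in(u',u_1]$ be the first point after $u'$ with $\theta(u'')=1/4$, and put $L:=|P(u'')|\ge\lambda/4$. We claim that $|[u',u'']\setminus A|\ge L/8$.

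If $u''-u'\ge L$, this holds because $[u',u'']\supseteq P(u'')$. Otherwise $|P(u')|\le L/(1-\lambda)\le5L/4$. Since $P(u'')\subseteq P(u')\cup[u',u'']$,
$$|[u',u'']\setminus A|\ge|P(u'')\setminus A|-|P(u')\setminus A|\ge\frac{3L}4-\frac{5L}8=\frac L8.$$
As $\theta\ge1/4$ on $[u',u'']$, inequality (6) gives $e\ge L/32\ge\lambda/128$. ∎

### 8.2 The query is spread out

Suppose that the two samples are drawn from $T$. This changes the rejection probability by at most $2\eta$. The query then has density $h=\bigotimes_ih_i$, where
$$h_i:=(1-\rho)\mathbf 1_{T_i}+\rho g_i.$$
Put $a^*:=\sum_ia_i$. By Lemma 15, $a^*\ge a$.

**Lemma 16.** $\displaystyle\int_{\mathbb R^n\setminus T}h^2\le2\Gamma\min\{1,\rho^2a^*\}$.

*Proof.* For fixed $y$ and $t$, the map $x\mapsto x+t(y-x)$ scales lengths by $1-t$. Hence $g_i\le1/(1-\lambda)\le1+2\lambda$. It follows that
$$\int h_i^2\le(1-\rho)^2+2\rho(1-\rho)+\rho^2(1+2\lambda)=1+2\rho^2\lambda$$
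and
$$\int_{\mathbb R\setminus T_i}h_i^2\le2\rho^2a_i.$$
The first bound gives $\int h^2\le\Gamma$. A point outside $T$ has some coordinate $i$ outside $T_i$. Summing over $i$ and using both bounds gives $\int_{\mathbb R^n\setminus T}h^2\le2\Gamma\rho^2a^*$. ∎

### 8.3 Putting it all together

The query leaves $T$ with probability
$$1-\prod_i(1-\rho a_i)\ge\tfrac12\min\{1,\rho a^*\}.$$
We have $|F\setminus T|\le2\eta$ and $64\eta\Gamma\le\min\{1,a^*\}$. So the Cauchy–Schwarz inequality and Lemma 16 give
$$\Pr[z\in F\setminus T]^2\le4\eta\Gamma\min\{1,\rho^2a^*\}\le\tfrac1{16}\min\{1,\rho a^*\}^2.$$
Therefore $\Pr[z\notin F]\ge\frac14\min\{1,\rho a^*\}\ge\rho a/4$. This proves Lemma 12 and completes the proof of Theorem 2. ∎

## Appendix A: A $\mathrm{poly}(1/\varepsilon)$-query standard-model tester for boxes

We prove Theorem 3. Rescale the domain to $(0,1]^n$. A set of noticeable density nearly fills the domain in most coordinates. This lets the tester use the known endpoints $0$ and $1$ in place of the unknown sides of the box.

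**The tester.** We describe two distributions on triples $(x,y,z)$. In both, every $z_i$ lies between $x_i$ and $y_i$. The tester queries $O(\varepsilon^{-20})$ independent triples from each distribution, and it rejects if some triple has $x,y\in F$ and $z\notin F$. It never rejects a box.

In the first distribution, $x$ and $y$ are independent and uniform, and $z$ is their crossover.

For the second, put $\zeta:=\varepsilon^3/512$ and $\rho:=\zeta/4$. For independent $u\sim(0,1]$ and $r\sim[\zeta,1]$, let $g^-$ and $g^+$ be the densities of $ru$ and $1-r(1-u)$. Both are at most $1/\zeta$. So
$$\nu^{\pm}:=\frac{1+\rho-2\rho g^\pm}{1-\rho}$$
are probability densities on $(0,1]$, and both are at least $1/2$. Independently for each $i$, draw $z_i\sim(0,1]$ and do one of the following.

- With probability $\rho$, draw independent $r,r'\sim[\zeta,1]$ and set $x_i=rz_i$ and $y_i=1-r'(1-z_i)$.
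- With probability $(1-\rho)/2$, set $y_i=z_i$ and draw $x_i$ independently from $\nu^-$.
- With probability $(1-\rho)/2$, set $x_i=z_i$ and draw $y_i$ independently from $\nu^+$.

By the choice of $\nu^\pm$, each of $x$, $y$ and $z$ is uniform on $(0,1]^n$.

**The no case.** Suppose $|F\triangle R|\ge\varepsilon$ for every box $R$. Taking $R=\emptyset$ shows that $|F|\ge\varepsilon$. Since $|F|\le 1$, the set $F$ is also $\varepsilon$-far from boxes in relative distance.

A triple of the first kind rejects with probability at least $\varepsilon^2\,\mathsf{def}(F)$. We may therefore assume that $\mathsf{def}(F)\le c_2\varepsilon^{18}$ for a small constant $c_2$. Lemmas 8 and 9 then give a product set $T$ with
$$|F\triangle T|\le C_0c_2\varepsilon^{18},\qquad|T|\ge\varepsilon/2,\qquad\sum_id_i\ge\varepsilon/4.$$

Put $w_i:=1-|T_i|$ and $t_i:=d_i|T_i|/4$. Comparing $T_i$ with the interval $(0,1]$ shows that $t_i\le w_i$. We also have
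$$\sum_iw_i\le\ln(1/|T|)\le2/\varepsilon\qquad\text{and}\qquad\sum_it_i\ge\varepsilon^2/32.$$
Call $i$ *good* if $t_i>4\zeta w_i$. The other coordinates contribute at most $8\zeta/\varepsilon=\varepsilon^2/64$ to $\sum_it_i$, so the good ones contribute at least $\varepsilon^2/64$.

Let $i$ be good. By Lemma 10, there is a set of points $u\notin T_i$, of measure at least $2t_i$, such that $T_i$ has measure at least $t_i$ on each side of $u$. For each such $u$, the density of $T_i$ in $(0,u]$ is at least $t_i/(t_i+w_i)\ge2\zeta$. Hence $\Pr[ru\in T_i]\ge\zeta$, and symmetrically $\Pr[1-r'(1-u)\in T_i]\ge\zeta$.

So the numbers $e_i:=\Pr[x_i,y_i\in T_i,\ z_i\notin T_i]$ satisfy $e_i\ge2\rho\zeta^2t_i$ for good $i$, and
$$\sum_ie_i=\Omega(\varepsilon^{11}).$$

Next let $p_i:=\Pr[x_i,y_i\in T_i]$. We claim that $p_i\ge|T_i|^7$. If $w_i\le1/4$, then $p_i\ge1-2w_i\ge(1-w_i)^3$. If $w_i>1/4$, then the last two branches of the distribution give $p_i\ge|T_i|^2/4\ge|T_i|^7$. Therefore
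$$\Pr[x,y\in T,\ z\notin T]=\prod_ip_i-\prod_i(p_i-e_i)\ge|T|^7\Big(1-\exp\Big(-\sum_ie_i\Big)\Big)=\Omega(\varepsilon^{18}).$$

Since $x$, $y$ and $z$ are each uniform, replacing $T$ by $F$ changes this probability by at most $3|F\triangle T|$. For small enough $c_2$, a triple of the second kind thus rejects with probability $\Omega(\varepsilon^{18})$. This proves Theorem 3. ∎
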